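# Balanced Gap-Increasing Retrace for Noise-Tolerant Learning Under Changing Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

GRAPE is a multi-step, off-policy evaluation algorithm that averages out its update errors when the target policy is fixed. In control, however, its table is carried from one policy to the next. We ask whether error averaging survives this reuse, and show that it does not. Alternating between two arbitrarily close policies can make exact GRAPE diverge, and independent zero-mean errors can make its greedy policy settle on a wrong action. We then introduce Balanced GRAPE. For any sequences of target and behavior policies, each of its noisy updates equals an exact Retrace update whose reward is perturbed by an average of past errors. In control, its loss is at most $2/(1-\gamma)$ times this average, plus lower-order terms. To our knowledge, a last-iterate bound of this form was previously available only for one-step algorithms. A model-free implementation attains the minimax sample complexity at high accuracy, up to logarithms.

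## 1 INTRODUCTION

A critic in reinforcement learning rarely evaluates one policy for long. The actor changes the policy, and the critic continues from its current table. For Retrace (Munos et al., 2016), this cannot cause divergence, because every exact update is a contraction in the same norm.

Gap-increasing RetrAce Policy Evaluation (GRAPE) adds the gap-increasing term of advantage learning to a Retrace-like operator. Kozuno et al. (2019a) proved that, for a fixed policy, its accuracy depends on averages of the update errors. They also suggested that the table can be reused after small policy updates, and their control algorithms run the recursion continuously while the policy changes. This raises a question that their analysis does not address. *Does a multi-step gap-increasing critic still average its errors while its target policy moves, and if not, can it be made to?*

The answer to the first part is no. Section 3 shows that multi-step returns feed the actor's regret into GRAPE's table. Section 4 gives two small examples, one of divergence and one of persistent bias.

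Our main result answers the second part affirmatively. GRAPE passes one state value to predecessor states but subtracts a different one from its table. Section 5 makes the two agree. The resulting algorithm, Balanced GRAPE, follows Retrace exactly up to an averaged reward perturbation. It extends the error-averaging bound of Vieillard et al. (2020a), with the same leading constant, from one-step updates to every trace parameter and arbitrary behavior policies.

## 2 PRELIMINARIES

We work with a Markov decision process (MDP) with finite state and action spaces $\mathcal X$ and $\mathcal A$, rewards in $[-1,1]$ with mean $r$, and discount factor $\gamma\in(0,1)$. The available actions may depend on the state. Norms are maximum norms, and inequalities between functions are pointwise. A function of the state is also regarded as a function of the state-action pair. We write

$$(PV)(x,a)=\sum_yP(y|x,a)V(y),\qquad (\pi Q)(x)=\sum_a\pi(a|x)Q(x,a).$$

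Let $T^\pi Q=r+\gamma P\pi Q$ and $B^\pi=(I-\gamma\pi P)^{-1}\pi$, so that $V^\pi=B^\pi r$. An optimal policy is denoted by $\pi^*$ and its value by $V^*$. For $\alpha,\lambda\in[0,1]$, set

$$H=\frac1{1-\gamma},\qquad \bar H=H(3+\ln H),\qquad L=\frac1{1-\gamma\lambda},\qquad A_k=\sum_{j<k}\alpha^j .$$

### 2.1 RETRACE AND GRAPE WITH CHANGING POLICIES

Iteration $k$ uses a target policy $\pi_k$ and a behavior policy $\mu_k$. Both may depend on the past. Define

$$\nu_k(a|x)=\lambda\min\{\pi_k(a|x),\mu_k(a|x)\},\qquad N_k=(I-\gamma P\nu_k)^{-1},$$

where $\nu_k$ acts on functions as a policy does. The matrix $N_k$ is nonnegative and has norm at most $L\le H$. The Retrace operator for a reward function $r'$ and the GRAPE operator are

$$R_k[r']Q=Q+N_k(r'+\gamma P\pi_kQ-Q),$$

$$G_k\Psi=T^{\pi_k}\Psi+\gamma\lambda N_kP\pi_k(T^{\pi_k}\Psi-\Psi).$$

With update errors $\varepsilon_k$, GRAPE is the recursion

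$$Y_k=G_k\Psi_k+\varepsilon_k,\qquad \Psi_{k+1}=Y_k+\alpha(\Psi_k-\pi_k\Psi_k).\tag{1}$$

As in the control algorithms of Kozuno et al. (2019a), it is not restarted when the policy changes.

Let $V_k=\pi_k\Psi_k$. Since $N_kP=P(I-\gamma\nu_kP)^{-1}$, we have $G_k\Psi_k=r+\gamma PU_k$, where

$$U_k=V_k+\lambda(I-\gamma\nu_kP)^{-1}(\pi_kr+\gamma\pi_kPV_k-V_k).\tag{2}$$

In the on-policy case $\mu_k=\pi_k$, this is equivalent to

$$U_k=(1-\lambda)V_k+\lambda\pi_k(Y_k-\varepsilon_k).\tag{3}$$

## 3 GRAPE'S DEPENDENCE ON THE ACTOR'S REGRET

Define the accumulated targets, the accumulated state values and the actor's regret by

$$S_k=\sum_{j<k}\alpha^{k-1-j}Y_j,\qquad Z_k=\sum_{j\le k}\alpha^{k-j}U_j,\qquad \mathrm{Reg}_k=\sum_{j\le k}\alpha^{k-j}(\pi_k-\pi_j)Y_j .$$

Proofs of all statements are in the appendices.

**Lemma 1.** *Let $\Psi_0=0$ and $\mu_k=\pi_k$. Then $\Psi_k-S_k$ depends only on the state, and*

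$$S_{k+1}=A_{k+1}r+\gamma PZ_k+\sum_{j\le k}\alpha^{k-j}\varepsilon_j,$$

$$Z_k=(1-\lambda)\pi_kS_k+\lambda\pi_kS_{k+1}-\lambda\sum_{j\le k}\alpha^{k-j}\pi_j\varepsilon_j-\lambda\,\mathrm{Reg}_k .$$

Apart from the last term, this is a $\lambda$-return recursion with accumulated errors. That term vanishes if the policy is fixed or if $\lambda=0$. These are the two cases covered by earlier analyses of gap-increasing operators.

Without errors, nonnegative regret is harmless.

**Theorem 2.** *Let $\alpha<1$, $\Psi_0=0$, $\mu_k=\pi_k$ and $\varepsilon_k=0$. Suppose that the policy is updated at infinitely many iterations and held fixed at the others. Suppose also that one of the following holds:*

- *every update is greedy for $\Psi_k$;*
- *$\pi_0$ is positive, and every update is $\pi_k\propto\pi_{k-1}\exp(\beta\Psi_k/A_k)$ for a fixed $\beta>0$.*

*Then $V^{\pi_k}\to V^*$.*

The second rule is the exponential actor used by Kozuno et al. (2019a). No restriction on its step size is needed.

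## 4 DIVERGENCE AND BIAS DUE TO POLICY CHANGES

The conclusion changes if the policies are not chosen to improve on the table.

**Theorem 3.** *Consider the MDP with states $x\in\{\pm1\}$, actions $a\in\{\pm1\}$, next state $ax$ and zero rewards. Let $\pi^p(a|x)=(1+pa)/2$. Fix $-1\le p_1<p_2\le1$ and $m\ge1$. Run exact GRAPE, alternating between $m$ iterations with $\pi^{p_1}$ and $m$ iterations with $\pi^{p_2}$. Assume either that $\mu_k=\pi_k$ and $0<\lambda<1$, or that $\mu_k=\pi^{p_0}$ with $|p_0|<1$ and $0<\lambda\le1$.*

*Then there is $\alpha_0<1$ such that, for every $\alpha\in(\alpha_0,1]$, the iterates diverge exponentially from almost every $\Psi_0$.*

The two policies may be arbitrarily close, so a small KL divergence does not ensure stability for all $\alpha$. The effect also occurs at moderate $\alpha$. In the on-policy case with $\gamma=0.99$, $\lambda=0.8$, $m=1$ and $(p_1,p_2)=(0,1)$, GRAPE diverges for every $\alpha\ge0.7$.

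Greedy updates avoid this divergence in the setting of Theorem 2, but they are vulnerable to noise.

**Theorem 4.** *Let $\gamma,\lambda\in(0,1)$, $\sigma\in(0,1]$ and $\omega=\gamma^3\lambda(1-\lambda)^2\sigma/4$. There are a five-state MDP and i.i.d. zero-mean errors with $\|\varepsilon_k\|\le\sigma$ for which on-policy GRAPE, with $\Psi_0=0$ and greedy policies, satisfies*

$$\Pr\big(\|V^*-V^{\pi_K}\|\ge\omega\big)\ge1-\frac{12\sigma^2}{\omega^2A_K}$$

*for all $\alpha\in(0,1]$ and $K\ge1$.*

For $\alpha=1$, the averaged error tends to zero while the probability of a wrong action tends to one. In the example, two equally good actions receive the same noise with different delays. The greedy policy keeps choosing between them one step too late, and its regret lowers the value of their common state. The example is a worst case, but it rules out any control bound for GRAPE that vanishes with the averaged errors.

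## 5 BALANCED GRAPE

GRAPE sends $U_k$ to predecessor states and subtracts $V_k$ from its table. These agree when $\lambda=0$, and one-step error averaging rests on the resulting cancellation. To restore the cancellation, we keep a running average $q_k$ of the targets and a running average $z_k$ of the estimated state values that were sent.

**Algorithm 1 (Balanced GRAPE).** Start from $q_0$ and $z_0$. For $k=0,1,\dots$:

1. Choose $\pi_k$ and $\mu_k$.
2. *(Shift, used only for control.)* Set $s_k=H\|(z_k-\pi_kq_k)^+\|$. Replace $z_k$ by $z_k-s_k$ and $q_k$ by $q_k-\gamma s_k$.
3. Increase the gaps: $\Psi_k=z_k+A_{k+1}(q_k-z_k)$.
4. Estimate the target: $Y_k=q_k+N_k(T^{\pi_k}\Psi_k-q_k)+\varepsilon_k$.
5. Set $q_{k+1}=q_k+(Y_k-q_k)/A_{k+1}$ and $z_{k+1}=\pi_kq_k+\nu_k(q_{k+1}-q_k)$.

Step 4 is the usual Retrace target, except that it bootstraps from $\pi_k\Psi_k$. It needs only truncated importance ratios. The other steps do not involve the MDP's transitions or rewards.

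**Remark 1.** Let $\widehat U_k=\pi_k\Psi_k+\nu_k(Y_k-q_k)$. If $\varepsilon_k=0$, then $Y_k=r+\gamma P\widehat U_k$, so this is the value being sent. Without the shift, substituting Step 5 into Step 3 gives

$$\Psi_{k+1}=Y_k+\alpha(\Psi_k-\widehat U_k)+\alpha^{k+1}(q_{k+1}-q_k).$$

Compared with (1), the subtracted value is now $\widehat U_k$. The last term corrects for the initialization of the averages.

### 5.1 THEORETICAL ANALYSIS OF BALANCED GRAPE

For $k\ge1$, define the averaged error

$$e_k=\frac1{A_k}\sum_{j<k}\alpha^{k-1-j}\tilde\varepsilon_j,\qquad\text{where }\ \tilde\varepsilon_j=(I-\gamma P\nu_j)\varepsilon_j .$$

The matrix multiplying $\varepsilon_j$ is chosen before $\varepsilon_j$ is drawn and has norm at most $2$. Hence, if the $\varepsilon_j$ are bounded martingale differences, so are the $\tilde\varepsilon_j$, and $e_k$ is of order $A_k^{-1/2}$.

#### 5.1.1 Equivalence to Retrace

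**Theorem 5.** *Run Algorithm 1 without the shift. For all initial tables, policies and errors,*

$$q_{k+1}=R_k[r+e_{k+1}]\,q_k.\tag{4}$$

*If $q^\circ_{k+1}=R_k[r]q_k^\circ$ is exact Retrace with the same policies, then for $0\le j<K$,*

$$\|q_K-q_K^\circ\|\le\gamma^{K-j}\|q_j-q_j^\circ\|+H\max_{j<k\le K}\|e_k\|.$$

Without errors, the algorithm is therefore Retrace for every $\alpha$. It cannot diverge as in Theorem 3, and averaging does not slow it down. By comparison, GRAPE's fixed-policy rate is $O(1/K)$ at $\alpha=1$ (Kozuno et al., 2019a, Theorem 2). With $\mu_k=\pi_k$ and greedy policies, (4) is $\lambda$-policy iteration on a drifting reward.

#### 5.1.2 Error Propagation Analysis

From now on we use the shift and start from $q_0=0$, $z_0=0$. Put $e_0=-r$ and

$$\Delta_k=\|e_{k+1}-e_k\|=\|\tilde\varepsilon_k-e_k\|/A_{k+1}.$$

**Theorem 6.** *The following hold for all $\alpha,\lambda\in[0,1]$, all behavior policies and all errors.*

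*(a) If $\pi_kq_k\ge\max_aq_k(\cdot,a)-\tau_k$ for numbers $\tau_k\ge0$, then*

$$V^*-V^{\pi_K}\le(B^{\pi_K}-B^{\pi^*})e_K+\Gamma_K,\tag{5}$$

*where $\Gamma_K=H\sum_{k<K}\gamma^{K-1-k}(3L\Delta_k+\tau_k+\tau_{k+1})$. In particular, if the policies are greedy and $\|\tilde\varepsilon_k\|\le\epsilon$ for $k<K$, then*

$$\|V^*-V^{\pi_K}\|\le\frac{2\|e_K\|}{1-\gamma}+3HL\gamma^{K-1}+\frac{6LH\bar H\epsilon}{A_K}.\tag{6}$$

*(b) If $\pi_0$ is uniform and $\pi_k\propto\pi_{k-1}\exp(\beta q_k)$ with $\beta>0$, then*

$$\frac1K\sum_{k=1}^K(V^*-V^{\pi_k})\le\frac HK\Big(2\sum_{k=0}^K\|e_k\|+3HL\sum_{k<K}\Delta_k+\frac{\ln|\mathcal A|}\beta\Big).$$

With $\alpha=1$ and bounded martingale-difference errors, (6) tends to zero almost surely. This includes the example of Theorem 4. Part (a) also covers $\pi_k\propto\exp(\beta A_{k+1}q_k)$, with $\tau_k=\ln|\mathcal A|/(\beta A_{k+1})$.

**Remark 2.** The leading constant in (6) is sharp. Take one state with two actions whose rewards are $0$ and $-2u$. Let $\varepsilon_k=N_ke$, where $e=(-u',u')$ and $u'>u>0$. Then $e_k=e$ for $k\ge1$, and the greedy policy selects the second action. Its loss is $2Hu$, and $u'$ may be arbitrarily close to $u$.

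#### 5.1.3 Model-Free Guarantee

Step 3 multiplies gaps by $A_{k+1}$, so actual sampling errors might grow with $k$. We now show that they stay controlled when the policies are greedy. Assume that transitions can be sampled from any state-action pair, and implement Step 4 in two stages.

1. From each pair $(x,a)$, draw $n$ independent rewards and next states $(R,X')$. Let $\hat\delta_k(x,a)$ be the average of $R+\gamma(\pi_k\Psi_k)(X')-q_k(x,a)$.
2. From each pair, draw $\lceil n/L\rceil$ fresh trajectories under $\mu_k$, each continuing for another step with probability $\sqrt{\gamma\lambda}$. Let $Y_k(x,a)-q_k(x,a)$ be the average of
$$\sum_t(\gamma\lambda)^{t/2}c_1\cdots c_t\,\hat\delta_k(x_t,a_t),\qquad c_t=\min\Big\{1,\frac{\pi_k(a_t|x_t)}{\mu_k(a_t|x_t)}\Big\}.$$

The second stage is unbiased for $N_k\hat\delta_k$. For $n\ge L$, an iteration uses at most $5n$ transitions per pair in expectation.

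**Theorem 7.** *There is a universal constant $C$ with the following property. Let $\alpha=1$, let the target policies be greedy, and put $\iota=\ln(10|\mathcal X||\mathcal A|K/p)$ for $p\in(0,1)$. Suppose that $n\ge CL^9H^6\bar H^2\iota$ and $K\ge L^7H^3\bar H^2$. Then, for any behavior policies, with probability at least $1-p$,*

$$\|V^*-V^{\pi_K}\|\le C\sqrt{\frac{H^3\iota}{nK}}+3HL\gamma^{K-1}.$$

The thresholds are crude, but the batch size depends on the desired accuracy only through $\iota$. For small enough $\epsilon$, the algorithm returns an $\epsilon$-optimal policy from $\tilde O(|\mathcal X||\mathcal A|H^3/\epsilon^2)$ expected transitions, for every $\lambda$. This is the minimax order (Azar et al., 2013; Sidford et al., 2018).

## 6 RELATED RESEARCH

The closest line of work concerns error averaging in one-step control. It includes speedy Q-learning (Azar et al., 2011), dynamic policy programming (Azar et al., 2012) and conservative value iteration (Kozuno et al., 2019b), which covers advantage learning (Bellemare et al., 2016). Vieillard et al. (2020a) obtained the leading term $2H\|K^{-1}\sum_k\varepsilon_k\|$ for KL-regularized value iteration and left its multi-step extension open. Theorem 6 concerns a different recursion, and shows that such a bound is achievable with multi-step off-policy returns. In momentum value iteration (Vieillard et al., 2020b), errors are multiplied by the kernels of later policies, and their cancellation requires an extra assumption. Our $\tilde\varepsilon_j$ involves no later policy.

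A second line concerns multi-step control. The bounds of Scherrer (2013) for $\lambda$-policy iteration depend on individual error norms. Noise can be removed by vanishing learning rates (Tsitsiklis, 2002; Munos et al., 2016), which also slow the exact dynamics. It can also be averaged by combining complete evaluations with small policy steps (Abbasi-Yadkori et al., 2019).

Several of our tools are borrowed. At $\lambda=0$ and $\alpha=1$, Algorithm 1 with greedy policies and no shift is essentially speedy Q-learning, whose correction resembles recursive momentum (Cutkosky and Orabona, 2019). Describing iterates through a moving reward is used in Zap Q-learning (Devraj and Meyn, 2017). Monotonicity and constant shifts are classical in modified policy iteration (Puterman, 1994), and Liu et al. (2025) use them for mirror descent with ordinary TD critics. The variance bound in Appendix F follows the method of Azar et al. (2013). The rate in Theorem 7 is attained by other algorithms over a much wider range of accuracies (Li et al., 2020). Its role here is to show that our guarantee survives real sampling.

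## 7 CONCLUSION

GRAPE's noise tolerance does not extend to changing policies. Subtracting the state value that is actually propagated gives an algorithm that follows Retrace exactly, up to an averaged reward perturbation, and that averages errors in control. Our results concern synchronous tabular updates. We have not treated asynchronous updates, small batches or function approximation.

## A Proof of Lemma 1 and Theorem 2

**Proof of Lemma 1.** Let $W_k=\sum_{j\le k}\alpha^{k-j}V_j$. Unrolling (1) gives $\Psi_k=S_k-\alpha W_{k-1}$. Applying $\pi_k$ shows that $W_k=\pi_kS_k$. The first identity is the weighted sum of $Y_j=r+\gamma PU_j+\varepsilon_j$. The weighted sum of (3) is

$$Z_k=(1-\lambda)\pi_kS_k+\lambda\sum_{j\le k}\alpha^{k-j}\pi_j(Y_j-\varepsilon_j),\tag{7}$$

which gives the second identity by the definition of $\mathrm{Reg}_k$. ∎

**Proof of Theorem 2.** Adding a constant to $r$ changes each $\Psi_k$ by a constant and leaves the policies unchanged. We may therefore assume $r\ge0$.

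Put $J_k=(\pi_k-\pi_{k-1})S_k$. Greedy updates and exponential tilting cannot decrease the mean of $S_k$, so $J_k\ge0$. Since $\mathrm{Reg}_0=0$ and $\mathrm{Reg}_k=\alpha(J_k+\mathrm{Reg}_{k-1})$, the regret is nonnegative. For $k\ge1$, Lemma 1 gives

$$S_{k+1}-S_k=\alpha^kr+\gamma P(Z_k-Z_{k-1}),$$

$$\begin{aligned}Z_k-Z_{k-1}={}&(1-\alpha\lambda)J_k+\lambda(1-\alpha)\mathrm{Reg}_{k-1}\\&+(1-\lambda)\pi_{k-1}(S_k-S_{k-1})+\lambda\pi_k(S_{k+1}-S_k).\end{aligned}\tag{8}$$

We have $Z_0\ge0$ and $S_1\ge S_0=0$. Substitute the first equation into (8) and use $(I-\gamma\lambda\pi_kP)^{-1}\ge0$. Induction shows that $Z_k$ and $S_k$ are nondecreasing. They are bounded because

$$0\le Z_k\le\pi_kS_{k+1}\le\frac{\|r\|}{1-\alpha}+\gamma\|Z_k\|.$$

Call their limits $Z$ and $S$. Every term in (8) is nonnegative, so $\lambda\mathrm{Reg}_k\to0$. Lemma 1 now yields $\pi_kS\to Z$ and $S=r/(1-\alpha)+\gamma PZ$.

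Both actors satisfy $\pi_kS\to\max_aS(\cdot,a)$. For greedy updates this follows from $S_k\to S$. For exponential updates, every sufficiently late update lowers the log-odds of a non-maximizer of $S$ against a maximizer by at least a fixed amount. Hence $(1-\alpha)S=Q^*$ and $\pi_kQ^*\to V^*$. Finally,

$$V^*-V^{\pi_k}=(I-\gamma\pi_kP)^{-1}(V^*-\pi_kQ^*)\to0.\qquad∎$$

## B Proof of Theorem 3

Under $\pi^p$, consider tables $\Psi(x,a)=x\,(v+(a-p)\phi)$, for which $V(x)=vx$. We have $\sum_aa\,\nu(a|x)=\lambda\bar p$, where $\bar p=p$ on-policy and $\bar p=(p+p_0)/2$ otherwise. By (2), $U(x)=\ell(p)vx$ with

$$\ell(p)=1-\frac{\lambda(1-\gamma p)}{1-\gamma\lambda\bar p}=\frac{1-\lambda+\gamma\lambda(p-\bar p)}{1-\gamma\lambda\bar p}.$$

Since $|p-\bar p|+|\bar p|\le1$, we have $|\ell(p)|\le1$. Moreover, $\ell$ is strictly increasing. On-policy it equals $(1-\lambda)/(1-\gamma\lambda p)$, and otherwise

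$$\ell'(p)=\frac{\gamma\lambda\,[1-\lambda(1+\gamma p_0)/2]}{(1-\gamma\lambda\bar p)^2}>0.$$

One iteration maps $(v,\phi)$ to $(\gamma p\ell(p)v,\ \gamma\ell(p)v+\alpha\phi)$. Changing $p$ to $p+d$ changes the coordinates of the same table to $(v+d\phi,\phi)$.

Take $\alpha=1$ and $d=p_2-p_1$. Put

$$\ell_i=\ell(p_i),\qquad h_i=\gamma p_i\ell_i,\qquad w_i=\frac{\gamma\ell_i}{1-h_i},\qquad f_i=w_i(1-h_i^m).$$

One period acts by

$$F=\begin{pmatrix}1&-d\\0&1\end{pmatrix}\begin{pmatrix}h_2^m&0\\f_2&1\end{pmatrix}\begin{pmatrix}1&d\\0&1\end{pmatrix}\begin{pmatrix}h_1^m&0\\f_1&1\end{pmatrix}.$$

Its determinant is $h_1^mh_2^m$, and its trace is

$$1+h_1^mh_2^m+df_2(1-h_1^m)-df_1(1-h_2^m)-d^2f_1f_2.$$

Therefore

$$\begin{aligned}\det(I-F)&=-d\,(1-h_1^m)(1-h_2^m)(w_2-w_1-dw_1w_2)\\&=-\gamma d\,(\ell_2-\ell_1)\,\frac{1-h_1^m}{1-h_1}\,\frac{1-h_2^m}{1-h_2}<0,\end{aligned}$$

using $|h_i|\le\gamma$. By continuity, this determinant remains negative for $\alpha$ near $1$, so the period map has a real eigenvalue greater than $1$. The iterates grow exponentially unless $\Psi_0$ is annihilated by a corresponding left eigenvector of the full period map. ∎

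In the numerical example, $h_1=0$ and $h_2=\gamma\ell_2$. The same matrix product with general $\alpha$ has determinant zero and trace

$$\alpha(\alpha+\gamma\ell_2-\gamma\ell_1)=\alpha(\alpha+0.7539\ldots),$$

which exceeds $1$ for $\alpha\ge0.7$.

## C Proof of Theorem 4

The states are $x_0,\dots,x_4$, and $x_4$ is absorbing.

- At $x_0$, *enter* leads to $x_1$, and *quit* leads to $x_4$ with reward $-\omega$.
- At $x_1$, *long* leads to $x_2$. The action *short* leads to $x_3$ with probability $\gamma$ and to $x_4$ otherwise.
- The only action at $x_2$ leads to $x_3$, and the only action at $x_3$ leads to $x_4$.

All other rewards are zero, so quitting loses $\omega$. The error at $x_3$ is $\xi_k$, drawn independently and uniformly from $\{\pm\sigma\}$. All other errors are zero. Set $\xi_k=0$ for $k<0$.

By (1) and (3),

$$U_k(x_3)=(1-\lambda)\xi_{k-1},\qquad U_k(x_2)=\gamma(1-\lambda)\big((1-\lambda)\xi_{k-2}+\lambda\xi_{k-1}\big).$$

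Thus both targets at $x_1$ are centered functions of $(\xi_{k-2},\xi_{k-1})$, bounded by $\sigma$. With $\kappa=\gamma^2(1-\lambda)^2$,

$$Y_k(x_1,\text{short})-Y_k(x_1,\text{long})=\kappa(\xi_{k-1}-\xi_{k-2}).$$

The gap $X_k=S_k(x_1,\text{short})-S_k(x_1,\text{long})$ is therefore

$$X_k=\kappa\Big(\xi_{k-2}-(1-\alpha)\sum_{i=0}^{k-3}\alpha^{k-3-i}\xi_i\Big).$$

In particular, $|X_k|\le2\sigma$. For $k\ge2$, the subtracted term has absolute value at most $\sigma(1-\alpha^{k-2})<\sigma$. The greedy policy thus chooses *short* exactly when $\xi_{k-2}>0$. It follows that, for $k\ge2$, $(\pi_kY_k)(x_1)$ is a function of $(\xi_{k-2},\xi_{k-1})$ with mean $-\kappa\sigma/2$.

By (7), the gap of *enter* over *quit* at iteration $K$ equals

$$\omega A_K+\gamma(1-\lambda)\big(S_{K-1}(x_1,\text{long})+X_{K-1}^+\big)+\gamma\lambda\sum_{j<K}\alpha^{K-1-j}(\pi_jY_j)(x_1).$$

Since $\gamma\lambda\kappa\sigma/2=2\omega$, this is at most $-\omega A_K+6\sigma+M$, where

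$$M=\gamma(1-\lambda)S_{K-1}(x_1,\text{long})+\gamma\lambda\sum_{2\le j<K}\alpha^{K-1-j}\big((\pi_jY_j)(x_1)+\kappa\sigma/2\big).$$

Each of the two sums in $M$ has centered terms, and terms at least two indices apart are independent. Each sum thus has variance at most $3\sigma^2A_K$, and so does $M$.

If $A_K\ge12\sigma/\omega$, Chebyshev's inequality bounds the probability of a nonnegative gap by $12\sigma^2/(\omega^2A_K)$. Otherwise this bound exceeds $1$. ∎

## D Proof of Theorem 5

Define

$$b_k=\pi_kq_k-z_k,\qquad d_k=(Y_k-q_k)/A_{k+1},\qquad \hat e_k=q_k-r-\gamma Pz_k.$$

Step 3 gives

$$T^{\pi_k}\Psi_k-q_k=A_{k+1}\gamma Pb_k-\hat e_k.\tag{9}$$

Hence Step 4 gives $(I-\gamma P\nu_k)d_k=\gamma Pb_k+(\tilde\varepsilon_k-\hat e_k)/A_{k+1}$. By Step 5,

$$\hat e_{k+1}-\hat e_k=d_k-\gamma P(b_k+\nu_kd_k)=(\tilde\varepsilon_k-\hat e_k)/A_{k+1}.$$

Since $A_1=1$ and $A_{k+1}-1=\alpha A_k$, we conclude that $\hat e_k=e_k$ for $k\ge1$. Writing $e_0=\hat e_0$, we obtain

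$$q_k=r+e_k+\gamma Pz_k,\qquad d_k=N_k(\gamma Pb_k+e_{k+1}-e_k).\tag{10}$$

The shift does not change $\hat e_k$, so (9) and (10) also hold when it is used. The first identity in (10) implies

$$\gamma Pb_k+e_{k+1}-e_k=r+e_{k+1}+\gamma P\pi_kq_k-q_k,$$

which proves (4).

The linear part of Retrace is $M_k=\gamma N_kP(\pi_k-\nu_k)\ge0$. It satisfies $M_k\mathbf 1=\mathbf 1-(1-\gamma)N_k\mathbf 1\le\gamma\mathbf 1$. By (4),

$$q_{k+1}-q_{k+1}^\circ=M_k(q_k-q_k^\circ)+N_ke_{k+1}.$$

If $|q_k-q_k^\circ|\le u+HE$ and $\|e_{k+1}\|\le E$ for constants $u,E\ge0$, it follows that $|q_{k+1}-q_{k+1}^\circ|\le\gamma u+HE$. Induction from $k=j$ finishes the proof. ∎

## E Proof of Theorem 6

Here $q_k$, $z_k$ and $b_k$ refer to values after the shift. Write $V^\pi[e]$ and $V^*[e]$ for values under the reward $r+e$. The shift adds $(1-\gamma)s_k$ to $b_k$, so $b_k\ge0$. By (10),

$$V^{\pi_k}[e_k]-z_k=(I-\gamma\pi_kP)^{-1}b_k\ge b_k\ge0,\tag{11}$$

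and $d_k\ge-L\Delta_k$. Before the next shift, the tables are $q'=q_k+d_k$ and $z'=\pi_kq_k+\nu_kd_k$. Since $0\le\nu_k\le\pi_k$,

$$z'\ge\pi_kq_k-L\Delta_k,\qquad \pi_kq'-z'=(\pi_k-\nu_k)d_k\ge-L\Delta_k.$$

Suppose that $\pi_{k+1}q'\ge\pi_kq'-\tau$ for some $\tau\ge0$. Then $s_{k+1}\le H(L\Delta_k+\tau)$, and therefore

$$z_{k+1}\ge\pi_kq_k-2HL\Delta_k-H\tau.\tag{12}$$

**Part (a).** Let $g_k=\|V^*[e_k]-z_k\|$. The function inside the norm is nonnegative by (11), and $g_0=0$. By (10), $\max_aq_k(\cdot,a)\ge V^*[e_k]-\gamma g_k$. Also $\|V^*[e_{k+1}]-V^*[e_k]\|\le H\Delta_k$. Using (12) with $\tau=\tau_{k+1}$,

$$g_{k+1}\le\gamma g_k+H(3L\Delta_k+\tau_k+\tau_{k+1}).$$

Thus $g_K\le\Gamma_K$. By (11), $V^{\pi^*}[e_K]-V^{\pi_K}[e_K]\le g_K$. Substituting $V^\pi[e]=V^\pi+B^\pi e$ proves (5).

For (6), we have $\Delta_0\le1+\epsilon$ and $\Delta_k\le2\epsilon/A_{k+1}$ for $1\le k<K$. Since $A_j/j$ is nonincreasing,

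$$A_K\sum_{j=1}^K\frac{\gamma^{K-j}}{A_j}\le H+\sum_{j=1}^K\frac{(K-j)\gamma^{K-j}}j\le H+H(1+\ln H)+H=\bar H.$$

The second inequality uses $i\gamma^i\le H$ for the terms with $j\le H$, and $\sum_ii\gamma^i\le H^2$ for the rest. Hence

$$g_K\le\Gamma_K\le3HL\gamma^{K-1}+6LH\bar H\epsilon/A_K.\tag{13}$$

Together with $\|B^\pi\|=H$, this proves (6).

**Part (b).** Exponential tilting cannot decrease the mean of $q'$, so (12) holds with $\tau=0$. With (10), it gives

$$V^*-z_{k+1}\le\gamma\pi^*P(V^*-z_k)+\|e_k\|+(\pi^*-\pi_k)q_k+2HL\Delta_k.\tag{14}$$

At each state and for $k\ge1$,

$$\beta(\pi^*-\pi_k)q_k=\mathrm{KL}(\pi^*\|\pi_{k-1})-\mathrm{KL}(\pi^*\|\pi_k)-\mathrm{KL}(\pi_k\|\pi_{k-1}).$$

Since $q_0=0$, it follows that $\sum_{k<K}(\pi^*-\pi_k)q_k\le\ln|\mathcal A|/\beta$.

Let $\Sigma=\sum_{k=1}^K(V^*-z_k)$, so that $\sum_{k<K}(V^*-z_k)=\Sigma+z_K$. By (11), $z_K\le H\|r+e_K\|\le H\sum_{k<K}\Delta_k$. Summing (14) and applying $(I-\gamma\pi^*P)^{-1}$ yields

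$$\Sigma\le H\Big(\sum_{k<K}\big(\|e_k\|+3HL\Delta_k\big)+\frac{\ln|\mathcal A|}\beta\Big).$$

Finally, (11) gives $V^{\pi_k}\ge z_k-H\|e_k\|$. ∎

## F Proof of Theorem 7

Below, $C$ denotes universal constants. Put $\delta_k=T^{\pi_k}\Psi_k-q_k$, and define the errors of the two sampling stages by

$$\xi_k=\hat\delta_k-\delta_k,\qquad \psi_k=(I-\gamma P\nu_k)(Y_k-q_k-N_k\hat\delta_k).$$

Then $\tilde\varepsilon_k=\xi_k+\psi_k$, and each term is centered given everything before its stage. Let $\xi_k^*$ be the error of the sample mean of $R+\gamma V^*(X')$, computed from the first-stage samples.

**Step 1: bounds while the errors are small.** Let $\epsilon=500H^2L^{5/2}\sqrt{\iota/n}$. The assumption on $n$ ensures $\epsilon\le1/(L^2H\bar H)$. Call a stage *good* if all $\xi_j$ and $\psi_j$ from earlier stages have norm at most $\epsilon/2$.

We have $\pi_k\Psi_k=z_k+(k+1)b_k$, and (11) gives $0\le b_k\le V^*[e_k]-z_k$. Together with (9), this yields, for $k\ge1$,

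$$\|\pi_k\Psi_k-V^*\|\le kg_k+H\|e_k\|,\qquad \|\delta_k\|\le2kg_k+\|e_k\|.$$

At a good stage, (13) bounds both quantities by

$$\theta_k=6HLk\gamma^{k-1}+13/L.$$

For $k=0$, both are bounded by $\theta_0=H$. Using $k\gamma^{k-1}\le H$ and $\sum_kk\gamma^{k-1}=H^2$, we get

$$\theta_k\le19H^2L,\qquad \sum_{k<K}\theta_k^2\le C(H^5L^2+K/L^2).$$

At a good second stage, we also have $\|\hat\delta_k\|\le2\theta_k$.

**Step 2: concentration.** Each trajectory sum is bounded by $\|\hat\delta_k\|/(1-\sqrt{\gamma\lambda})\le2L\|\hat\delta_k\|$. By Hoeffding's lemma, at good stages the coordinates of $\xi_k$, $\xi_k-\xi_k^*$ and $\psi_k$ are conditionally sub-Gaussian, with respective variance proxies

$$(1+H+\theta_k)^2/n,\qquad \theta_k^2/n,\qquad 64L^3\theta_k^2/n.$$

At a good stage, each coordinate of $\xi_k$ or $\psi_k$ therefore exceeds $\epsilon/2$ in absolute value with probability at most $2e^{-\iota}$.

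Next, multiply $\xi_k-\xi_k^*$ and $\psi_k$ by the indicators that their stages are good. These indicators are predictable, so Azuma's inequality applies to the two sums over $k$. Finally, apply Bernstein's inequality to $\bar\xi^*=K^{-1}\sum_{k<K}\xi_k^*$, each coordinate of which is an average of $nK$ i.i.d. variables.

There are at most $5K$ two-sided bounds per pair, each failing with probability at most $2e^{-\iota}$. Hence, with probability at least $1-p$, every $\xi_k$ and $\psi_k$ has norm at most $\epsilon/2$, and

$$\|e_K-\bar\xi^*\|\le\frac CK\sqrt{\frac{L^3\iota}n\sum_{k<K}\theta_k^2}\le C\sqrt{\frac{H\iota}{nK}},\tag{15}$$

$$|\bar\xi^*|\le\sqrt{\frac{2v\iota}{nK}}+\frac{2H\iota}{nK}.\tag{16}$$

Here $v(x,a)=\mathrm{Var}(R+\gamma V^*(X')\mid x,a)$, and (15) uses $K\ge H^4L^5$ and $L\le H$.

**Step 3: total variance.** Let $W=V^*+H$, which takes values in $[0,2H]$. The optimality equation gives $W-\gamma PW\ge r+1\ge0$ at every pair. Therefore

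$$\gamma^2\big(PW^2-(PW)^2\big)\le(\gamma PW^2-W^2)+4H(W-\gamma PW).$$

For any policy $\pi$ and any state function $f$, we have $B^\pi(f-\gamma Pf)=f$. Applying $B^\pi$ to the right-hand side thus gives $-W^2+4HW\le8H^2$. Since $v\le2+2\gamma^2(PW^2-(PW)^2)$, we obtain $B^\pi v\le18H^2$. The Cauchy–Schwarz inequality then gives $B^\pi\sqrt v\le\sqrt{18H^3}$.

Combining this with (15), (16) and $nK\ge H\iota$ shows that

$$\|B^\pi e_K\|\le C\sqrt{\frac{H^3\iota}{nK}}$$

simultaneously for all $\pi$. The assumption $K\ge L^7H^3\bar H^2$ bounds $6LH\bar H\epsilon/K$ by the same quantity, up to a universal constant. Inequalities (5) and (13) complete the proof. ∎
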